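# Information Complexity via Conditional $f$-Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) has many variants. One may change the divergence, measure the selection bits separately or jointly, and average over the supersample or take the worst one. For a fixed algorithm, these quantities can differ by an amount linear in the sample size. We prove that, for every learning problem, they define the same complexity. Any algorithm whose individual squared Hellinger informations sum to $k$ on average can be simulated, with constant error and a constant factor more data, by one whose worst-case joint Rényi information of any fixed finite order is $O(k+1)$. Even a Hellinger overlap of only $e^{-k}$ on accurate outputs yields a learner with CMI $O(k+1)$. As a consequence, the least CMI of an accurate learner on finite spaces is characterized by an eigenvalue condition that involves one hypothesis at a time and no algorithm. Finally, we show that the equivalence fails at infinite order and when only one row of the supersample is conditioned on.

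## 1 Introduction

Information-theoretic bounds control the generalization error by the dependence between an algorithm's input and output [2, 3]. The CMI framework [4] measures how much the output reveals about which half of a supersample was used for training. The least CMI of an accurate learner is a complexity measure of the learning problem itself, and it limits what CMI bounds can prove. In stochastic convex optimization (SCO), for example, excess risk $\varepsilon$ requires CMI $\Omega(1/\varepsilon^2)$ [7].

Many refinements replace CMI by another quantity. Individual-sample bounds use one selection bit at a time [5], and high-probability bounds use Rényi information of order above one [6]. Wang and Mao [1] develop a general conditional $f$-information framework and find that the squared Hellinger (SH) information often gives the best numerical bounds. They note that general $f$-informations may lack a chain rule, that their bounds hold only in expectation, and that the obstruction of [7] remains unresolved. This raises a basic question: *can a problem be learnable with little information in one of these senses, but not in another?*

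In this work, we show that the answer is no for the information in the hypothesis given the supersample. The natural approach is to suppress the outputs that reveal too much, as in substate theorems [9]. However, what an output reveals depends on the ghost sample, which the algorithm never sees. Giving it the ghost sample creates a new algorithm with a new ghost sample. We avoid this regress by averaging the *square roots* of the output probabilities over subsamples. By hypercontractivity, the resulting sub-probability measure is well spread over the selections of every larger supersample. Thus any algorithm dominated by $e^K$ times this measure reveals $O(K)$ nats.

Our contributions are as follows. 1) We prove a reverse chain rule that bounds joint CMI by individual SH-informations after one subsampling step (Lemma 3.2). 2) We show that average individual information, CMI and worst-case Rényi information define the same complexity for every learning problem (Theorem 3.1 and Corollary 3.1), and we treat arbitrary joint $f$-information (Theorem 3.2). 3) We boost exponentially small Hellinger overlap to low CMI (Theorem 4.1), so that CMI lower bounds imply exponential converses. 4) We characterize CMI complexity spectrally at finite sample size (Theorem 5.1). 5) We identify two places where the equivalence ends (Propositions 6.1 and 6.2).

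## 2 Preliminaries

**Notation.** Logarithms are natural. An algorithm $\mathcal A$ with $n$ inputs is a Markov kernel $p(w|s)$ from $\mathcal Z^n$ to $\mathcal W$. We write the proofs for countable $\mathcal W$. The theorems of Sections 3 and 4 also hold for standard Borel $\mathcal W$. Indeed, each construction involves finitely many output laws at a time and is homogeneous of degree one in them, so $p$ may be read as a density with respect to any dominating measure.

**Learning Problems.** A problem consists of a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, an arbitrary family $\mathcal P$ of distributions, and a benchmark $L^*_\mu\in[0,1]$, such as the best risk in a class. Let $L_\mu$ and $L_S$ be the population and empirical risks. The $\varepsilon$-accurate hypotheses form the set
$$G_\varepsilon(\mu)=\{w:L_\mu(w)\le L_\mu^*+\varepsilon\}.$$

**Supersample Setting.** The entries of $\widetilde Z\in\mathcal Z^{n\times2}$ are i.i.d. from $\mu$, the selection $U\in\{0,1\}^n$ is independent and uniform, and $W\sim p(\cdot|\widetilde Z_U)$. For fixed $\tilde z$, write $p_w(u)=p(w|\tilde z_u)$. Norms $\|\cdot\|_\beta$ are taken over the uniform selection.

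**$f$-Divergence and $f$-Information.** Let $\phi$ be convex with $\phi(1)=0$. Adding a multiple of $x-1$, we assume $\phi\ge0$. The conditional $f$-information is
$$I_\phi(X;Y|Z)=\mathbb E_Z\,\mathrm D_\phi(P_{XY|Z}\|P_{X|Z}P_{Y|Z}),\qquad \mathrm D_\phi(P\|Q)=\mathbb E_Q\,\phi(dP/dQ).$$
The SH-information $I_{\mathrm H^2}$ uses $\phi(x)=(\sqrt x-1)^2$. We call $\phi$ *regular* if $\phi(0+)<\infty$ and $\phi''(1)$ exists and is positive. The KL, $\chi^2$, SH and Jensen–Shannon divergences are regular.

For $\beta>1$, define
$$\mathrm{Ind}_\phi(\mathcal A,\mu)=\sum_{i=1}^nI_\phi(W;U_i|\widetilde Z),\qquad \mathrm{CMI}(\mathcal A,\mu)=I(W;U|\widetilde Z),$$
$$\mathrm S_\beta(\mathcal A)=\sup_{\tilde z}\frac{\beta}{\beta-1}\log\sum_w\|p_w\|_\beta,\qquad \mathrm R_\beta(\mathcal A)=\sup_{\tilde z}\frac1{\beta-1}\log\sum_w\frac{\|p_w\|_\beta^\beta}{\|p_w\|_1^{\beta-1}},$$
where $0/0=0$. Here $\mathrm R_\beta$ is the worst-case Rényi divergence between $P_{WU|\tilde z}$ and $P_{W|\tilde z}P_U$. It controls every joint $f$-information with $\phi(x)=O(1+x^\beta)$. The quantity $\mathrm S_\beta$ is Sibson's information [8], in which the reference law of $W$ is optimized. Both are nondecreasing in $\beta$ and satisfy data processing. It is standard that
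$$\mathrm{Ind}_{\mathrm H^2}\le\mathrm{Ind}_{\mathrm{KL}}\le\mathrm{CMI}\le\mathrm S_\beta\le\mathrm R_\beta.\tag{1}$$
The gaps can be large. An algorithm that publishes its sample with probability $1/n$, and otherwise outputs a constant, has $\mathrm{CMI}\le\log2$ but $\mathrm R_2\ge n\log2-\log n$.

**Information Complexity.** Let $Q$ be any of these quantities. Define $\mathsf C_Q(n,\varepsilon,\delta)$ as the infimum of $\sup_{\mu\in\mathcal P}Q$ over algorithms with $n$ inputs that are $\varepsilon$-accurate with probability at least $1-\delta$ under every $\mu\in\mathcal P$. Since inputs can be ignored, it is nonincreasing in $n$.

## 3 Equivalence of Conditional $f$-Informations

All our constructions rest on one object. Take an algorithm $p$ with $m$ inputs and an array $x\in\mathcal Z^{m\times M}$. Let $V$ be uniform on $[M]^m$, so that $x_V$ contains one entry from each row. Define
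$$\bar p(w|x)=\mathbb E_V\,p(w|x_V),\qquad q(w|x)=\Big(\mathbb E_V\sqrt{p(w|x_V)}\Big)^2.\tag{2}$$
We call $q$ the *root mixture*. Jensen's inequality gives $q\le\bar p$, so $q$ has total mass at most one. After normalization, it is Sibson's optimal reference law of order $1/2$ [8]. We use it as a sampler.

**Lemma 3.1.** *Fix two candidates for each entry of the array, and let $x(u)$ be the array selected by $u\in\{0,1\}^{m\times M}$. Put $q_w(u)=q(w|x(u))$ and $\pi_w=\mathbb E_U\,\bar p(w|x(U))$, so that $\sum_w\pi_w=1$. For $\beta>1$:*

*(a) if $M\ge2\beta-1$, then $\|q_w\|_\beta\le\pi_w$;*

*(b) if $M\ge(2\beta-1)^\beta$, then $\|q_w\|_\beta^\beta\le\pi_w\|q_w\|_1^{\beta-1}$.*

The lemma assumes nothing about the algorithm. An algorithm that reveals a great deal simply has a root mixture of small mass. The remaining task is therefore to bound this mass from below.

### 3.1 From Individual to Worst-Case Joint Information

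Given $\mathcal A$ with $n$ inputs, define $\bar{\mathcal A}$ with $2n$ inputs as follows. It arranges them in $n$ pairs, picks one member of each pair uniformly, and runs $\mathcal A$. On i.i.d. data, the two algorithms have the same output law.

**Lemma 3.2 (Reverse chain rule).** *For every $\mathcal A$ and $\mu$,*
$$\mathrm{CMI}(\bar{\mathcal A},\mu)\le2\,\mathrm{Ind}_{\mathrm H^2}(\mathcal A,\mu).$$
*More generally, if $X\in\mathcal Z^{2n\times M}$ has i.i.d. entries from $\mu$ and $W\sim\bar{\mathcal A}(X_V)$, then*
$$I(W;V|X)\le2(2+\log M)\,\mathrm{Ind}_{\mathrm H^2}(\mathcal A,\mu).$$

Now fix $K>0$ and $M\ge2$, and let $\bar p,q$ be the measures in Eq. (2) for $\bar{\mathcal A}$. The *filtered algorithm* $\mathcal F$ takes $2Mn$ inputs and outputs $w$ with probability
$$p'(w|x)=(1-e^{-K})\min\{\bar p(w|x),\ e^Kq(w|x)\}.\tag{3}$$
Otherwise it outputs a symbol $\bot$. Since $p'\le\bar p$, it can be implemented by running $\mathcal A$ once on a subsample and then releasing or withholding the result. It uses neither $\mu$ nor the loss.

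**Theorem 3.1.** *Let $\mathcal A$ be any algorithm and let $\beta\ge2$.*

*(a) If $M\ge2\beta-1$, then $\mathrm S_\beta(\mathcal F)\le2K+2$. If $M\ge(2\beta-1)^\beta$, then $\mathrm R_\beta(\mathcal F)\le2K+1$.*

*(b) Under every $\mu$, the total variation distance between the output laws of $\mathcal F$ and $\mathcal A$ equals*
$$\mathbb P(\mathcal F=\bot)\le e^{-K}+\frac{2(2+\log M)}K\,\mathrm{Ind}_{\mathrm H^2}(\mathcal A,\mu).$$

*Proof Sketch.* The minimum in Eq. (3) lies between $q$ and $e^Kq$, so Lemma 3.1 gives (a). The truncation affects only outputs whose posterior on $V$ has KL divergence above $K$ from the uniform law. Markov's inequality and Lemma 3.2 then give (b). The complete proof is in Appendix B. ∎

The theorem connects the two ends of Eq. (1).

**Corollary 3.1.** *Let $Q,Q'$ be any two of $\mathrm{Ind}_\phi$ with $\phi$ regular, $\mathrm{CMI}$, $\mathrm S_\beta$ and $\mathrm R_\beta$ with $1<\beta<\infty$. There is an integer $C$, depending only on $Q$ and $Q'$, such that for every learning problem, all $n,\varepsilon$ and all $\delta\in(0,1/2)$,*
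$$\mathsf C_{Q'}(Cn,\varepsilon,2\delta)\le\frac C\delta\big(\mathsf C_Q(n,\varepsilon,\delta)+1\big).$$

The accuracy $\varepsilon$ is unchanged. At constant confidence, an upper or lower bound for one of these complexities therefore transfers to all the others.

Filtering also turns information control in expectation into a high-probability guarantee.

**Corollary 3.2.** *Let $M=9$, and let $W$ be any post-processing of $\mathcal F(S)$. For every $\mu$ and every loss in $[0,1]$, with probability at least $1-\delta$,*
$$|L_\mu(W)-L_S(W)|\le C\sqrt{\frac{K+\log(2/\delta)}n},$$
*where $C$ is an absolute constant.*

Validation on held-out data would protect one specified loss. Here the filter need not know the loss or the post-processing.

### 3.2 Other $f$-Information

We next consider joint information with an arbitrary $\phi$. Publishing $k$ nats of $U$ gives $f$-information at least $e^{-k}\phi(e^k)$. An algorithm well below this level can be simulated with CMI $O(k+1)$.

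**Theorem 3.2.** *For every $\mathcal A$ with $n$ inputs and every $k>0$, there is an algorithm $\mathcal B$ with $2n$ inputs and $\mathrm S_{3/2}(\mathcal B)\le3k+5$ that has the following property. For every $\mu$ and every $\phi$ with $\phi(e^k)>0$, the total variation distance between the output laws of $\mathcal A$ and $\mathcal B$ is at most*
$$\frac{2\,I_\phi(W;U|\widetilde Z)}{e^{-k}\phi(e^k)},$$
*where the information is that of $\mathcal A$.*

Applying Theorem 3.1 to $\mathcal B$ then gives any finite Rényi order.

## 4 Extension to Exponentially Small Overlap

The joint SH-information never exceeds $2$, so its distance from $2$ is the meaningful quantity when $k$ is large. An algorithm can keep this distance large by occasionally returning a useless constant. We therefore count only accurate outputs, and define the *accurate overlap*
$$\rho_\varepsilon(\mathcal A,\mu,\tilde z)=\sum_{w\in G_\varepsilon(\mu)}\Big(\mathbb E_U\sqrt{p(w|\tilde z_U)}\Big)^2.$$
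If $\rho$ denotes the same sum over all $w$, then $\rho\le1-\frac12I^{\tilde z}_{\mathrm H^2}(W;U)\le\sqrt\rho$, where $I^{\tilde z}$ is the information given $\widetilde Z=\tilde z$.

The overlap also has an operational meaning. Run $\mathcal A$ with one random seed on two independent selections from $\tilde z$. The probability of obtaining the same accurate hypothesis twice is at most $\rho_\varepsilon$. For countable $\mathcal W$, a suitable implementation makes it at least $\rho_\varepsilon^2/4$ (Lemma A.4).

**Theorem 4.1.** *Let $\mathcal A$ have $n$ inputs, and suppose that $\mathbb P(\rho_\varepsilon(\mathcal A,\mu,\widetilde Z)\ge e^{-k})\ge\gamma>0$ for every $\mu\in\mathcal P$. For $\eta,\delta\in(0,1]$, put*
$$r=\lceil\gamma^{-1}\log(3/\delta)\rceil,\qquad T=\lceil e^k\log(3/\delta)\rceil.$$
*There is an algorithm with $2rn+\lceil2\eta^{-2}\log(6rT/\delta)\rceil$ inputs that is $(\varepsilon+\eta)$-accurate with probability at least $1-\delta$ under every $\mu\in\mathcal P$, and satisfies*
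$$\mathrm{CMI}\le\mathrm S_{3/2}\le3\log(1+rT).$$

For constant $\gamma$ and $\delta$, the information is $3k+O(1)$ and the sample size is $O(n+(k+1)/\eta^2)$. The exponentially many trials reuse the same data.

Read in the other direction, the theorem strengthens CMI lower bounds. We illustrate this with [7, Theorem 4.1], rescaling its loss to $[0,1]$. That result provides a constant $c_0>0$ and convex Lipschitz problems in dimension $d$ with the following property. For small $\varepsilon$ and $d=\Omega(N^2\log N)$, every learner with $N$ inputs that is $\varepsilon$-accurate with probability $1-\varepsilon$ under all distributions has CMI at least $c_0/\varepsilon^2$ under some distribution.

**Corollary 4.1.** *There is $c>0$ such that, for all sufficiently small $\varepsilon$ and all $n$, the following holds for these problems in sufficiently high dimension. Every algorithm with $n$ inputs has a distribution under which $\rho_\varepsilon<e^{-c/\varepsilon^2}$ with probability at least $0.99$.*

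## 5 A Spectral Characterization

In this section, $\mathcal Z$ and $\mathcal W$ are finite, and no constant depends on their sizes. The overlap is a quadratic form in $\sqrt p$, which lets us eliminate the algorithm by duality.

**Definition 5.1.** A *certificate of level $k\ge0$* for $(n,\varepsilon)$ consists of a finitely supported prior $\Pi$ on $\mathcal P$, a weight $\tau(\mu,\tilde z)\in[0,1]$ with $\mathbb E\tau\ge3/4$, and a distribution $\nu$ on $\mathcal Z^n$, such that
$$\mathbb E\Big[\tau(\mu,\widetilde Z)\,\mathbf 1\{w\in G_\varepsilon(\mu)\}\,\big(\mathbb E_U\psi(\widetilde Z_U)\big)^2\Big]\le e^{-k}\,\mathbb E_\nu\psi^2\tag{4}$$
for every $w\in\mathcal W$ and every $\psi:\mathcal Z^n\to\mathbb R$. The expectations involving $\tau$ are over $\mu\sim\Pi$ and $\widetilde Z\sim\mu^{n\times2}$. Let $\Lambda(n,\varepsilon)$ be the supremum of the levels of certificates.

The weight $\tau$ discards atypical supersamples. For each $w$, Eq. (4) bounds the top eigenvalue of the half-resampling kernel, restricted to the distributions for which $w$ is accurate. Level $0$ is always attained by taking $\tau=1$ and letting $\nu$ be the marginal law of the sample.

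**Theorem 5.1.** *Write $\mathsf C(n,\varepsilon)=\mathsf C_{\mathrm{CMI}}(n,\varepsilon,1/8)$ and $\Lambda=\Lambda(n,\varepsilon)$. Then*
$$\mathsf C(n,\varepsilon)\ge\frac{\Lambda-\log2}8.$$
*Conversely, for $\eta\in(0,1]$ and $N\ge52n+2(\Lambda+12)/\eta^2$,*
$$\mathsf C(N,\varepsilon+\eta)\le3\Lambda+23.$$

Up to these changes of parameters, certificates are thus a complete method for proving CMI–accuracy tradeoffs. By Corollary 3.1, they are complete for the other complexities as well. With $N=54n$, the loss in accuracy is $\sqrt{(\Lambda+12)/n}$, which has the order of the CMI generalization bound itself.

## 6 Where the Equivalence Ends

**Large Orders.** Let $\mathcal Z=[d]\times\{\pm1\}$, $\mathcal W=\{\pm1\}^d$ and $\ell(w,(j,y))=\mathbf 1\{w_j\ne y\}$. For $b\in[-\frac12,\frac12]^d$, let $\mu_b(j,y)=(1+yb_j)/(2d)$. The benchmark is the least risk in $\mathcal W$.

**Proposition 6.1.** *On this family:*

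*(a) for every $\lambda>0$, some learner with $n$ inputs has expected excess risk at most $\sqrt{d/n}+1/\lambda$ and CMI at most $8\lambda^2d^2/n$;*

*(b) every learner with $N$ inputs and expected excess risk at most $1/200$ under every $\mu_b$ satisfies, for $2\le\beta\le\infty$,*
$$\mathrm S_\beta\ge\min\Big\{\frac d{16},\ \frac{\beta d^2}{512N}\Big\}.$$

Take $n=d^2$ large, so that constant CMI suffices. Theorem 3.1 gives $\mathrm S_\beta=O(\log\beta)$ with $O(\beta n)$ inputs. By (b), this requires $\Omega(\beta n/\log\beta)$ inputs when $\log\beta=o(d)$. Hence the data cost for Sibson's information is optimal up to a factor $\log\beta$. At $\beta=\infty$, the information is at least $\sqrt n/16$ at every sample size.

**Conditioning on One Row.** The disintegrated bounds in [1] condition only on $\widetilde Z_i$. This choice does lead outside the equivalence class.

**Proposition 6.2.** *For all $k\ge3$ and $N$, there are a family $\mathcal P$ and an algorithm with $2k$ inputs such that $I_\phi(W;U_i|\widetilde Z_i)=0$ for all $i$, $\phi$ and $\mu\in\mathcal P$. Yet every algorithm with $N$ inputs that matches its output law within total variation $1/16$ throughout $\mathcal P$ has CMI at least $(k-3)(\log2)/8$ under some $\mu\in\mathcal P$.*

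## 7 Other Related Works and Limitations

Equivalences among privacy, replicability and unconditional information measures appear in [13, 14]. They are qualitative or allow polynomial changes in the sample size. They also concern notions that forbid publishing an example from a continuous distribution, which costs only one bit of CMI. The passage from weak replication to privacy in [22] repeats the learner on fresh samples, so its sample cost grows with the inverse replication probability.

The closest precedents for Theorems 4.1 and 5.1 are the characterizations of pure private learning by probabilistic representations [15] and fractional cliques [16]. We borrow from them the ideas of selecting from a random list and then dualizing. Their lists are independent of the data, whereas Lemma 3.1 lets ours depend on it. Leave-one-out stability is used to bound mutual information in [17], and subsampling is used to obtain stability in [18, 19]. The Fourier estimate in Lemma 3.1 is in the spirit of revealment bounds [23], and Proposition 6.1 is an exponential form of fingerprinting [26]. For particular SCO problems, lower bounds on tracing and loss-difference information are proved in [20, 21]. We are not aware of an earlier general equivalence or min–max characterization for CMI at comparable sample sizes.

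Our results modify the algorithm. They do not say that two divergences give equally good numerical bounds for a given training procedure, and they do not cover loss-difference information. The filter needs the full kernel of $\mathcal A$ and is generally inefficient. The converse in Theorem 5.1 is proved only for finite spaces, and we do not know the best dependence of $M$ on $\beta$ for $\mathrm R_\beta$.

## Appendix A: Technical Lemmas

Write $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

**Lemma A.1 (Known facts).**

*(a) Bonami's inequality [10]. If $h$ is a function on a Boolean cube with Fourier coefficients $\hat h(I)$, then for $r\ge2$,*
$$\|h\|_r^2\le\sum_I(r-1)^{|I|}\hat h(I)^2.$$

*(b) Under the uniform law on $[M]^m$,*
$$\mathrm{Ent}(g^2)\le c_M\sum_{a=1}^m\mathbb E\,\mathrm{Var}_a(g),$$
*where $\mathrm{Var}_a$ is the variance over coordinate $a$, $c_2=2$ and $c_M\le2+\log M$.*

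*(c) Minimax theorem [25]. Let $F(x,y)$ be concave and continuous in $x$ on a compact convex set, and affine in $y$ on a convex set. Then $\max_x\inf_yF=\inf_y\max_xF$.*

In (b), tensorization of entropy reduces the claim to $m=1$, and $c_2=2$ is the two-point logarithmic Sobolev inequality [11]. For general $M$, Rothaus's lemma [12, Lemma 5.1.4] states that $\mathrm{Ent}(g^2)\le\mathrm{Ent}((g-\mathbb Eg)^2)+2\mathrm{Var}(g)$. The first term on the right is at most $(\log M)\mathrm{Var}(g)$.

**Lemma A.2.** *For regular $\phi$ and $\phi'$, we have $\mathrm{Ind}_\phi\le C\,\mathrm{Ind}_{\phi'}$, where $C$ depends only on $\phi,\phi'$.*

*Proof.* Let $m_i=\mathbb E[(-1)^{U_i}|W,\widetilde Z]$. The likelihood ratio of $U_i$ takes the values $1\pm m_i$, so
$$I_\phi(W;U_i|\widetilde Z)=\mathbb E\,\Psi(|m_i|),\qquad\Psi(t)=\tfrac12\big(\phi(1+t)+\phi(1-t)\big).$$
The ratio $\Psi(t)/t^2$ tends to $\phi''(1)/2>0$ as $t\to0$. It is continuous on $(0,1]$, and positive there by convexity. Thus each regular information is within constant factors of $\mathbb Em_i^2$. ∎

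**Lemma A.3.** *In Eq. (2), fix $w,x$ with $\bar p(w|x)>0$. Let $R=p(w|x_V)/\bar p(w|x)$ be the posterior density of $V$. Put $D=\mathbb E_V[R\log R]$ and $a=\mathbb E_V[R\,\mathbf 1\{R\le e^k\}]$. Then*
$$q\ge e^{-D}\bar p\qquad\text{and}\qquad q\ge e^{-k}a^2\bar p.$$

*Proof.* We have $\sqrt{q/\bar p}=\mathbb E_V\sqrt R$, which is the posterior expectation of $R^{-1/2}$. By Jensen's inequality, it is at least $e^{-D/2}$. Restricting the expectation to $\{R\le e^k\}$ shows that it is also at least $e^{-k/2}a$. ∎

**Lemma A.4.** *Let $\mathcal W$ be countable. Two runs of $\mathcal A$ with a common seed and independent selections from $\tilde z$ agree on an accurate output with probability at most $\rho_\varepsilon$. Some implementation achieves at least $\rho_\varepsilon^2/4$ for all $\mu,\tilde z$.*

*Proof.* Let $P,P'$ be the output laws for the two selections, and write $G=G_\varepsilon(\mu)$. Then $\rho_\varepsilon=\mathbb E\sum_{w\in G}\sqrt{P_wP'_w}$. Both runs output $w$ with probability at most $\min(P_w,P'_w)\le\sqrt{P_wP'_w}$, which proves the first claim.

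For the second, use exponential clocks (see [24]). The seed consists of independent standard exponentials $E_w$, and the output minimizes $E_w/P_w$. When $P_wP'_w>0$, both runs return $w$ with probability
$$\Big(\sum_v\max\{P_v/P_w,\ P'_v/P'_w\}\Big)^{-1}\ge\tfrac12\min(P_w,P'_w).$$
Cauchy–Schwarz gives $(\sum_{w\in G}\sqrt{P_wP'_w})^2\le2\sum_{w\in G}\min(P_w,P'_w)$. Average over the selections and apply Jensen's inequality. ∎

## Appendix B: Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Fix $w$. Let $g_v(u)=\sqrt{p(w|x(u)_v)}$ and $h=\mathbb E_Vg_V$, so that $q_w=h^2$. The function $g_v$ depends only on the bits in $J_v=\{(a,v_a):a\in[m]\}$. Hence $\hat g_v(I)=0$ unless $I\subseteq J_v$.

The probability that $I\subseteq J_V$ is $M^{-|I|}$ if $I$ has at most one entry in each row, and zero otherwise. Cauchy–Schwarz therefore gives
$$\hat h(I)^2=\big(\mathbb E_V[\hat g_V(I)\mathbf 1\{I\subseteq J_V\}]\big)^2\le M^{-|I|}\,\mathbb E_V\,\hat g_V(I)^2.$$
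By Parseval's identity,
$$\sum_IM^{|I|}\hat h(I)^2\le\mathbb E_V\|g_V\|_2^2=\pi_w.\tag{5}$$
On the other hand, Lemma A.1(a) yields
$$\|q_w\|_\beta=\|h\|_{2\beta}^2\le\sum_I(2\beta-1)^{|I|}\hat h(I)^2.$$
Together with Eq. (5), this proves (a). For (b), apply Hölder's inequality to the last sum:
$$\|q_w\|_\beta^\beta\le\Big(\sum_I(2\beta-1)^{\beta|I|}\hat h(I)^2\Big)\Big(\sum_I\hat h(I)^2\Big)^{\beta-1}\le\pi_w\|q_w\|_1^{\beta-1}.\qquad∎$$

### B.2 Proof of Lemma 3.2

Let $P(w|\tilde z)=\mathbb E_Up(w|\tilde z_U)$ be the kernel of $\bar{\mathcal A}$. By Lemma A.1(b),
$$I(W;V|X)=\mathbb E\sum_w\mathrm{Ent}_V\big(P(w|X_V)\big)\le c_M\sum_{a=1}^{2n}\sum_w\mathbb E\,\mathrm{Var}_{V_a}\sqrt{P(w|X_V)}.$$
Condition on the selected entries outside row $a$. The variance over $V_a$ is then the empirical variance of $M$ i.i.d. values. Its expectation is $1-1/M$ times their variance. Thus
$$I(W;V|X)\le c_M\Big(1-\frac1M\Big)\sum_a\sum_w\mathbb E\,\mathrm{Var}\Big(\sqrt{P(w|\widetilde Z)}\ \Big|\ \widetilde Z_{-a}\Big),\tag{6}$$
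where $\widetilde Z_{-a}$ omits one of the $2n$ entries of $\widetilde Z$.

Let $P_{i,b}(w|\tilde z)=\mathbb E[p(w|\tilde z_U)\mid U_i=b]$. This function does not depend on entry $a=(i,1-b)$. A conditional variance is the least mean squared error of prediction, so the corresponding term in Eq. (6) is at most
$$\mathbb E\Big(\sqrt{P(w|\widetilde Z)}-\sqrt{P_{i,b}(w|\widetilde Z)}\Big)^2.$$
Summing over $w$ and $b\in\{0,1\}$ gives exactly $2I_{\mathrm H^2}(W;U_i|\widetilde Z)$ for $\mathcal A$. Consequently,
$$I(W;V|X)\le2c_M(1-1/M)\,\mathrm{Ind}_{\mathrm H^2}(\mathcal A,\mu).$$
This proves the general claim. For $M=2$, the left side is $\mathrm{CMI}(\bar{\mathcal A},\mu)$ and the constant is $2$. ∎

### B.3 Proof of Theorem 3.1

Fix a supersample for $\mathcal F$. Since $q\le\bar p$, for $w\ne\bot$ we have
$$(1-e^{-K})q_w\le p'_w\le(1-e^{-K})e^Kq_w.$$
Also, $e^{-K}\le p'_\bot\le1$.

If $M\ge2\beta-1$, Lemma 3.1(a) gives $\sum_w\|p'_w\|_\beta\le e^K+1$, where the sum includes $\bot$. Therefore $\mathrm S_\beta\le2\log(1+e^K)\le2K+2$.

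If $M\ge(2\beta-1)^\beta$, Lemma 3.1(b) gives
$$\sum_w\frac{\|p'_w\|_\beta^\beta}{\|p'_w\|_1^{\beta-1}}\le e^{\beta K}\sum_{w\ne\bot}\pi_w+e^{(\beta-1)K}\le2e^{\beta K}.$$
Therefore $\mathrm R_\beta\le(\beta K+\log2)/(\beta-1)\le2K+1$.

For (b), the output law of $\mathcal A$ is $\mathbb E_X\bar p(\cdot|X)$. Since $p'\le\bar p$ on $\mathcal W$, the total variation distance equals $\mathbb P(\bot)$. Draw $W\sim\bar p(\cdot|X)$, and let $D=D(W,X)$ be as in Lemma A.3. Then $D\ge0$ and $\mathbb ED=I(W;V|X)$. Whenever $D\le K$, that lemma gives $e^Kq\ge\bar p$. Hence
$$\mathbb P(\bot)\le e^{-K}+\mathbb P(D>K)\le e^{-K}+\frac{I(W;V|X)}K.$$
Lemma 3.2 completes the proof. ∎

### B.4 Proof of Corollary 3.1

Choose $\beta\ge2$ at least as large as any order appearing in $Q'$, and set $M=\lceil(2\beta-1)^\beta\rceil$. By Eq. (1), Lemma A.2 and monotonicity in the order, there is $C_1$ such that $\mathrm{Ind}_{\mathrm H^2}\le C_1Q$ and $Q'\le C_1\mathrm R_\beta$ for all algorithms.

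Given a learner with $\sup_\mu Q\le k$, apply Theorem 3.1 with
$$K=\max\{\log(2/\delta),\ 4(2+\log M)C_1k/\delta\}.$$
The failure probability increases by at most $\delta$. Replace $\bot$ by a fixed hypothesis, which does not increase $\mathrm R_\beta$. The resulting learner has $2Mn$ inputs and $Q'\le C_1(2K+1)$. ∎

### B.5 Proof of Corollary 3.2

We use the standard change of measure (see [6]). Let $N=18n$, let $S'$ be the ghost sample, and put $E=\{|L_{S'}(W)-L_S(W)|>t\}$. Under $P_{W|\tilde z}P_U$, Hoeffding's inequality bounds the probability of $E$ by $2e^{-Nt^2/2}$. By Cauchy–Schwarz, data processing and $\mathrm R_2\le2K+1$,
$$\mathbb P(E)\le\big(2e^{2K+1-Nt^2/2}\big)^{1/2}.$$
This equals $\delta/2$ when $Nt^2/2=2K+1+\log(8/\delta^2)$. Since $S'$ is independent of $W$, we also have $|L_{S'}(W)-L_\mu(W)|\le\sqrt{\log(4/\delta)/(2N)}$ with probability at least $1-\delta/2$. A union bound finishes the proof. ∎

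### B.6 Proof of Theorem 3.2

Use Eq. (2) for $\mathcal A$ itself, with $M=2$. Let $\mathcal B$ output $w$ with probability $\min\{\bar p,4e^kq\}$, and $\bot$ otherwise. Lemma 3.1(a) applies with $\beta=3/2$, and gives
$$\mathrm S_{3/2}(\mathcal B)\le3\log(1+4e^k)\le3k+5.$$
In the notation of Lemma A.3, no truncation occurs when $a\ge1/2$. Under the joint law of $(W,U,\widetilde Z)$ for $\mathcal A$, we have $\mathbb E(1-a)=\mathbb P(R>e^k)$. Therefore
$$\mathbb P(\mathcal B=\bot)\le\mathbb P(a<1/2)\le2\,\mathbb P(R>e^k).$$
Since $\phi$ is convex and nonnegative with $\phi(1)=0$, the function $\phi(x)/x$ is nondecreasing on $[1,\infty)$. It follows that
$$I_\phi(W;U|\widetilde Z)\ge\mathbb E\Big[\frac{\phi(R)}R\mathbf 1\{R>e^k\}\Big]\ge e^{-k}\phi(e^k)\,\mathbb P(R>e^k).$$
As in B.3, the total variation distance equals $\mathbb P(\mathcal B=\bot)$. ∎

## Appendix C: Omitted Proofs in Sections 4 and 5

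### C.1 Proof of Theorem 4.1

Split the data into $r$ arrays $x^1,\dots,x^r\in\mathcal Z^{n\times2}$ and a validation sample of size $m=\lceil2\eta^{-2}\log(6rT/\delta)\rceil$. For each $j$, make $T$ independent draws from the root mixture $q(\cdot|x^j)$ of $\mathcal A$. A draw returns nothing with the leftover probability. Output a listed hypothesis of least validation loss, or a fixed $w_0$ if the list is empty.

*Accuracy.* The probability that every array has $\rho_\varepsilon<e^{-k}$ is at most $(1-\gamma)^r\le\delta/3$. Otherwise, the probability that the list misses $G_\varepsilon(\mu)$ is at most $\exp(-Te^{-k})\le\delta/3$. The list is independent of the validation sample. By Hoeffding's inequality, all its validation losses are within $\eta/2$ of their means, except with probability $2rTe^{-m\eta^2/2}\le\delta/3$. Outside these three events, the output is $(\varepsilon+\eta)$-accurate.

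*Information.* Apart from the default, a hypothesis must be drawn before it can be returned. For every input, the probability of output $w$ is therefore at most
$$T\sum_{j=1}^rq(w|x^j)+\mathbf 1\{w=w_0\}.$$
Fix a supersample for the whole input, take $L^{3/2}$ norms, and sum over $w$. By the triangle inequality and Lemma 3.1(a), the sum is at most $rT+1$. Thus $\mathrm S_{3/2}\le3\log(1+rT)$. ∎

### C.2 Proof of Corollary 4.1

Set $c=c_0/24$. If the conclusion fails, Theorem 4.1 applies with $k=c/\varepsilon^2$, $\gamma=0.01$, $\eta=\varepsilon$ and $\delta=2\varepsilon$. It gives a learner that is $2\varepsilon$-accurate with probability $1-2\varepsilon$, and whose sample size does not depend on the dimension. Its CMI is at most
$$\frac{c_0}{8\varepsilon^2}+O\big(1+\log\log(1/\varepsilon)\big).$$
For small $\varepsilon$ and large dimension, this contradicts the lower bound $c_0/(4\varepsilon^2)$ of [7]. ∎

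### C.3 Proof of Theorem 5.1

**Lower bound.** Take a certificate of level $k$ and a learner with success probability at least $7/8$ and CMI at most $c$ throughout $\mathcal P$. Apply Eq. (4) with $\psi=\sqrt{p(w|\cdot)}$ and sum over $w$. This gives $\mathbb E[\tau\rho_\varepsilon]\le e^{-k}$.

Let $D$ be the KL divergence of the posterior of $U$ given $(W,\widetilde Z)$ from the uniform law. By Markov's inequality, the event $\{W\in G_\varepsilon(\mu),\ D\le8c\}$ has probability at least $3/4$. Since $\mathbb E(1-\tau)\le1/4$, Lemma A.3 gives
$$\mathbb E[\tau\rho_\varepsilon]\ge\mathbb E\big[\tau\,\mathbf 1\{W\in G_\varepsilon(\mu)\}\,e^{-D}\big]\ge\tfrac12e^{-8c}.$$
Hence $k\le8c+\log2$. This argument works for arbitrary target sets in place of $G_\varepsilon(\mu)$.

**Upper bound.** We may assume $\Lambda<\infty$. Put $k=\Lambda+1$.

*Step 1: a fixed prior.* Fix $\Pi,\tau$ with $\mathbb E\tau\ge3/4$. With $U'$ an independent copy of $U$, define
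$$B_w(s,s')=\mathbb E\big[\tau\,\mathbf 1\{w\in G_\varepsilon(\mu),\ \widetilde Z_U=s,\ \widetilde Z_{U'}=s'\}\big]\ge0.$$
Then $\mathbb E[\tau\rho_\varepsilon]$ equals
$$H(p)=\sum_{w,s,s'}B_w(s,s')\sqrt{p(w|s)p(w|s')}.$$
On nonnegative arrays $p$, the function $H$ is continuous, concave, nondecreasing and homogeneous of degree one. Let $v$ be its maximum over kernels. By monotonicity, this is also its maximum subject to $\sum_wp(w|s)\le1$ for all $s$.

These constraints are strictly feasible. Lagrange duality therefore gives $\lambda(s)\ge0$ such that
$$H(p)+\sum_s\lambda(s)\Big(1-\sum_wp(w|s)\Big)\le v\qquad\text{for all }p\ge0.$$
Taking $p=0$ shows that $\sum_s\lambda(s)\le v$. Scaling $p$ to infinity shows that $H(p)\le\sum_{w,s}\lambda(s)p(w|s)$.

Now take $p(w|s)=\psi(s)^2$ for one $w$, and zero for all others. We obtain
$$\sum_{s,s'}B_w(s,s')\psi(s)\psi(s')\le H(p)\le\sum_s\lambda(s)\psi(s)^2\le v\,\mathbb E_\nu\psi^2,$$
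where $\nu$ is proportional to $\lambda$, or arbitrary if $\lambda=0$. If $v\le e^{-k}$, this would be a certificate of level $k>\Lambda$. Therefore $v>e^{-k}$.

*Step 2: one algorithm for all distributions.* For arbitrary finitely supported $\Pi$ and arbitrary $\tau\in[0,1]$, consider
$$F(p;\Pi,\tau)=\mathbb E[1-\tau+\tau e^k\rho_\varepsilon].$$
If $\mathbb E\tau<3/4$, then $F\ge1/4$ for every $p$. Otherwise, Step 1 gives $\max_pF\ge1$.

The payoff is concave and continuous in $p$. It is affine in the variables $(\Pi(\mu),\Pi(\mu)\tau(\mu,\tilde z))$, which range over a convex set. By Lemma A.1(c), one kernel has $F\ge1/4$ against every $(\Pi,\tau)$. Taking a point prior and minimizing over $\tau$ gives
$$\mathbb E\min\{1,e^k\rho_\varepsilon\}\ge\tfrac14\qquad\text{for every }\mu\in\mathcal P.$$
In particular, $\mathbb P(\rho_\varepsilon\ge e^{-k}/8)\ge1/8$ for every $\mu\in\mathcal P$.

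*Step 3: boosting.* Apply Theorem 4.1 with exponent $k+\log8$ and $\gamma=\delta=1/8$. Then $r=26$ and $T\le27e^k$. The CMI is at most $3\log(703e^k)\le3\Lambda+23$. The number of inputs is at most
$$52n+\big\lceil2\eta^{-2}\log(48\cdot702\,e^k)\big\rceil\le52n+2(\Lambda+12)/\eta^2.\qquad∎$$

## Appendix D: Omitted Proofs in Section 6

### D.1 Proof of Proposition 6.1

The excess risk of $w$ under $\mu_b$ is $\frac1{2d}\sum_j(|b_j|-w_jb_j)$.

**(a)** Let $T_j=\frac dn\sum_iy_i\mathbf 1\{j_i=j\}$. It has mean $b_j$ and variance at most $d/n$. Output $w$ with probability proportional to $e^{\lambda\langle w,T\rangle}$. Then
$$\mathbb E[|b_j|-W_jb_j]\le2\,\mathbb E|T_j-b_j|+\mathbb E\big[|T_j|(1-\tanh(\lambda|T_j|))\big]\le2\sqrt{d/n}+1/\lambda,$$
which gives the risk bound. Replacing one example changes $T$ by at most $2d/n$ in $\ell_1$. The learner is therefore $(4\lambda d/n)$-differentially private. An $a$-differentially private algorithm has CMI at most $na^2/2$ [4], which proves (a).

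**(b)** For $\xi\in\mathbb R^d$, let $b(\xi)$ be its coordinatewise clipping to $[-\frac12,\frac12]$. Let $P_\xi$ be the output law under $\mu_{b(\xi)}$.

We first show that accuracy forces correlation. Draw $\xi\sim\mathcal N(0,I_d)$ and $W\sim P_\xi$, and let $E_j=\{W_j\ne\operatorname{sign}\xi_j\}$. The risk assumption gives $\sum_j\mathbb E[|b_j|\mathbf 1_{E_j}]\le d/200$. Also,
$$\mathbb E[\xi_j^2/|b_j|]\le\mathbb E[|\xi_j|+2\xi_j^2]\le3.$$
By Cauchy–Schwarz,
$$\mathbb E\langle W,\xi\rangle=d\sqrt{2/\pi}-2\sum_j\mathbb E[|\xi_j|\mathbf 1_{E_j}]\ge d\Big(\sqrt{2/\pi}-2\sqrt{3/200}\Big)\ge\frac d2.\tag{7}$$

Next fix $\xi$, $w$, $t\in(0,1/4]$ and a finite $\beta\ge2$. Let $h=d\mu_{b(\xi+tw)}/d\mu_{b(\xi)}-1$. Then $|h|\le2t$, and $h$ has mean zero under $\mu_{b(\xi)}$. For training and ghost samples $S,S'$ from this distribution, put
$$Y=\prod_{i=1}^N\big(1+h(S_i)-h(S_i')\big)\ge0.$$
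Averaging out $S'$ shows that $\mathbb E[p(w|S)Y]=P_{\xi+tw}(w)$.

Given $\widetilde Z$, the factors of $Y$ are independent and uniform on two values $1\pm a_i$, with $|a_i|\le4t$. Thus $\|Y\|_1=1$ and $\|Y\|_2^2\le e^{16Nt^2}$. Interpolation gives $\|Y\|_{\beta/(\beta-1)}\le e^{16Nt^2/\beta}$. By Hölder's inequality,
$$\mathbb E_{\widetilde Z}\|p_w\|_\beta\ge e^{-16Nt^2/\beta}P_{\xi+tw}(w).$$
Sum over $w$ and average over Gaussian $\xi$. Translating the Gaussian in each summand, and then using Jensen's inequality and Eq. (7), gives
$$\mathbb E_\xi\sum_wP_{\xi+tw}(w)=\mathbb E\,e^{t\langle W,\xi\rangle-t^2d/2}\ge e^{3td/8}.$$
Choose $t=\min\{1/4,\ \beta d/(128N)\}$. Then $16Nt^2/\beta\le td/8$, so some supersample has $\log\sum_w\|p_w\|_\beta\ge td/4$. This is the claimed bound. The case $\beta=\infty$ follows by monotonicity. ∎

### D.2 Proof of Proposition 6.2

Let $d\ge\max\{2N+2,k+4\}$ and $\mathcal Z=\mathbb F_2^{2d}$. Let $\mathcal P$ consist of the uniform laws on the $d$-dimensional subspaces $H$. The algorithm outputs
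$$(S_1+S_2,\ S_3+S_4,\ \dots,\ S_{2k-1}+S_{2k}).$$
Each example is added to an independent uniform element of $H$. Hence $W$ is independent of $(\widetilde Z_i,U_i)$ for each $i$, and all the stated informations vanish.

Call an output *valid* if it consists of $k$ linearly independent vectors in $H$. The algorithm is valid with probability at least $1-2^{k-d}\ge15/16$. Any simulator as in the statement is therefore valid with probability at least $7/8$.

We construct a certificate at sample size $N$ for these target sets. Let $H$ be uniform, let $\nu$ be the marginal law of the sample, and let $\tau$ indicate that the $2N$ supersample entries are linearly independent. Then $\mathbb E\tau\ge1-2^{2N-d}\ge3/4$.

Fix a linearly independent tuple $w$, since other outputs are never valid. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the restriction of $\psi$ to the samples whose span contains all vectors of $w$.

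Suppose $\tau=1$ and some selection spans the vectors of $w$. Their expansions in the supersample entries are unique and together use at least $k$ entries. Every selection spanning them must contain all these entries, which has probability at most $2^{-k}$. By Cauchy–Schwarz,
$$\tau\,\big(\mathbb E_U\psi_1(\widetilde Z_U)\big)^2\le2^{-k}\,\mathbb E_U\psi_1(\widetilde Z_U)^2.$$

Given a sample whose span has dimension $j$, the subspace $H$ is uniform among those containing that span. A fixed vector outside the span lies in $H$ with probability $(2^d-2^j)/(2^{2d}-2^j)\le2^{-d}$. By Jensen's inequality,
$$\mathbb E\Big[\mathbf 1\{w\text{ is valid}\}\,\big(\mathbb E_U\psi_2(\widetilde Z_U)\big)^2\Big]\le2^{-d}\,\mathbb E_\nu\psi_2^2.$$

The left side of Eq. (4) is thus at most $2(2^{-k}+2^{-d})\mathbb E_\nu\psi^2\le2^{2-k}\mathbb E_\nu\psi^2$. This is a certificate of level $(k-2)\log2$. The lower bound in C.3 gives CMI at least $(k-3)(\log2)/8$ under some $\mu\in\mathcal P$. ∎
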